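\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\gd}{\operatorname{gd}}
\newcommand{\uc}{\operatorname{uc}}
\newcommand{\V}{\mathcal V}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\title{Sparsity-Constrained Precision Matrix Estimation without Eigenvalue Bounds: The Exact Sample Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for hard thresholding on the cardinality-constrained log-determinant program rely on bounds for the eigenvalues of the precision matrix. We determine what is possible without such bounds. Every graph has an exact sample threshold, given by a low-rank completion property. Below it, no estimator can locate the precision matrix within any fixed factor. From the threshold on, the loss of maximum likelihood is bounded in probability, uniformly over the model. The largest threshold of a graph with $k$ edges is $\lfloor(1+\sqrt{8k+1})/2\rfloor$, and not knowing the graph costs at most one more sample. In dimension $p$, the cardinality-constrained likelihood estimator attains the rate $(p+k\log p)/n$ in an affine-invariant loss once $n$ exceeds a constant multiple of $\sqrt k$, at any condition number. Conditioning does matter for computation: unless NP${}={}$RP, no polynomial-time method finds an accurate estimate with $O(p)$ edges, even when the true graph has maximum degree three.
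\end{abstract}

\section{Introduction}

Gaussian graphical models are often fitted to data sets with far fewer observations than variables. Suppose that we observe $n$ independent samples from $\mathcal N(0,\bar\Omega^{-1})$ in $\R^p$, with sample covariance $\Sigma_n$. The natural estimator with at most $k$ edges solves
\begin{equation}\label{prob}
\min_{\Omega\succ0}\ L(\Omega):=-\log\det\Omega+\ip{\Sigma_n}{\Omega},\quad\text{s.t. }\|\Omega^-\|_0\le 2k,
\end{equation}
where $\Omega^-$ is the off-diagonal part of $\Omega$.

\citet{YLZ} proposed Gradient Hard Thresholding Pursuit (GraHTP) for problems of this type. Their analysis needs two-sided bounds on the restricted curvature of the objective, and $L$ has no such bounds. They therefore add the constraint $\alpha I\preceq\Omega\preceq\beta I$ to \eqref{prob}, and sketch a guarantee for the modified algorithm under diagonal dominance. Later analyses of hard thresholding allow any restricted condition number, but pay for it in the number of nonzeros \citep{JTK,AS}. The standard theory of $\ell_1$-penalized likelihood also depends on conditioning \citep{Rothman,Ravikumar}. These assumptions exclude strongly dependent variables. It is natural to ask whether the statistical problem needs them.

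Three lines of work avoid eigenvalue bounds. \citet{MVL} and \citet{KKMM} recover the graph under a lower bound on the strength of every edge. \citet{DMR} obtain the total variation rate $\sqrt{(p+k)/n}$, with an extra logarithm for an unknown graph; this is informative only when $n>p+k$. Finally, a literature going back to \citet{Dempster} asks how many samples are needed to fit the model of a given graph. It studies the \emph{maximum likelihood threshold}, the least $n$ for which the maximum likelihood estimator (MLE) exists almost surely \citep{Buhl,Uhler,GS,Bernstein}. That number can be very small. It is at most four on every planar graph \citep{GS}. Existence, however, does not say that the estimate is near the truth.

\subsection{Our Contribution}

Write $r_k=\lfloor(1+\sqrt{8k+1})/2\rfloor$ for the largest $r$ with $r(r-1)/2\le k$. We prove the following.
\begin{enumerate}
\item For every graph, and more generally every linear model of precision matrices, we characterize exactly the number of samples needed for uniformly bounded error. The MLE attains this number (Theorem~\ref{thm:threshold}). Its maximum over graphs with $k$ edges is $r_k$. On the square grid it is of order $\sqrt p$.
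\item As soon as $n$ exceeds the Gram dimension $\gd(G)$ of a graph $G$ with $k$ edges, the MLE has Stein loss $O\big((p+k\log(k+1))/(n-\gd(G))\big)$ (Theorem~\ref{thm:rate}).
\item An unknown graph raises the threshold by at most one. Problem~\eqref{prob}, as it stands, attains the rate $(p+k\log p)/n$ from $O(\sqrt k)$ samples. It also obeys an oracle inequality for arbitrary Gaussian data (Theorem~\ref{thm:sparse}). The rate is optimal already for well-conditioned models (Proposition~\ref{prop:frob}).
\item It is NP-hard to learn a model of maximum degree three by a model with $O(p)$ edges, from any polynomial number of samples (Theorem~\ref{thm:hard}).
\end{enumerate}
The main idea is an amplification argument. A single low-rank completion shows that the MLE is roughly correct with a tiny probability. Any estimator with this property limits the volume growth of the model. That volume bound then makes the MLE accurate with high probability.

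\subsection{Notation}

\begin{itemize}
\item $C$: an absolute constant, which may change from line to line.
\item $\ip AB=\Tr(A^\top B)$; $\|A\|$ and $\|A\|_F$: the spectral and Frobenius norms.
\item $\|E\|_K=\|K^{-1/2}EK^{-1/2}\|_F$, for symmetric $E$ and $K\succ0$.
\item $A\approx_\Lambda B$: the relation $\Lambda^{-1}B\preceq A\preceq\Lambda B$.
\item $X\in\R^{p\times n}$: the data matrix, so that $\Sigma_n=XX^\top/n$.
\item $\V$: a \emph{linear model}, that is, a space of symmetric $p\times p$ matrices containing a positive definite matrix. Its dimension is $D$. Its positive semidefinite and positive definite elements form $\V_+$ and $\V_{++}$.
\item $\V_G$: the symmetric matrices supported on the diagonal and the edges of a graph $G$.
\item $Z\equiv Z'$: the matrices agree on the diagonal and the edges of $G$.
\end{itemize}

\subsection{Paper Organization}

The estimators and losses are described in \S\ref{sect:est}. The statistical results are stated in \S\ref{sect:theory}. In \S\ref{sect:app} we apply them to particular graphs and to hard thresholding, and we state the computational lower bound. We conclude in \S\ref{sect:conc}. The proofs are in the appendices.

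\section{Maximum Likelihood without Eigenvalue Constraints}\label{sect:est}

GraHTP alternates between selecting a graph $G$ from a gradient step and minimizing $L$ over $\V_G$. The second step, called debiasing, computes the MLE in a linear model. We study this step first.

Let $\bar\Omega\in\V_{++}$ and put
\[
W=W_\V:=L(\bar\Omega)-\inf_{\Omega\in\V_{++}}L(\Omega)\ \in[0,\infty].
\]
If $\ip M{\Sigma_n}=0$ for some nonzero $M\in\V_+$, then $L(\bar\Omega+tM)\to-\infty$ and $W=\infty$. Otherwise $L$ has compact sublevel sets. Its unique minimizer $\hat\Omega$ satisfies
\begin{equation}\label{eq:score}
\ip M{\hat\Omega^{-1}}=\ip M{\Sigma_n}\quad\text{for all }M\in\V.
\end{equation}
Taking $M=\hat\Omega$ and $M=\bar\Omega$ gives
\[
W=\Tr(\bar\Omega\hat\Omega^{-1})-\log\det(\bar\Omega\hat\Omega^{-1})-p.
\]
Thus $W$ is the Stein loss of the covariance estimate $\hat\Omega^{-1}$.

For an unknown graph we use the Bhattacharyya distance between the two Gaussian laws, that is, minus the logarithm of their Hellinger affinity:
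\begin{equation}\label{eq:B}
B(\Omega,\bar\Omega)=\frac12\log\det\frac{\Omega+\bar\Omega}2-\frac14\log\det(\Omega\bar\Omega)=-\frac14\sum_{i=1}^p\log\big(1-q(\lambda_i)^2\big).
\end{equation}
Here $q(\lambda)=(\lambda-1)/(\lambda+1)$, and the $\lambda_i$ are the eigenvalues of $\bar\Omega^{-1}\Omega$. Each term is of order $(\lambda_i-1)^2$ near one and of order $|\log\lambda_i|$ far from one. A bound on either loss implies that the estimate is $\approx_\Lambda\bar\Omega$, with $\Lambda$ depending only on that bound. A loss of $o(p)$ implies that all but $o(p)$ of the relative eigenvalues tend to one.

\section{Theoretical Analysis}\label{sect:theory}

Our analysis replaces restricted strong convexity by the following condition. It concerns the model alone, and involves neither the data nor $\bar\Omega$.

\begin{definition}[Condition $R(r,c)$]
Let $r\ge1$ be an integer and $c\ge1$. The model $\V$ satisfies $R(r,c)$ if for every $\Sigma\succeq0$ there is $A\in\R^{p\times r}$ such that
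\[
\ip M\Sigma\le\ip M{AA^\top}\le c\ip M\Sigma\quad\text{for all }M\in\V_+ .
\]
Let $N(\V)$ be the least $r$ for which $R(r,c)$ holds with some finite $c$, and let $N(G)=N(\V_G)$.
\end{definition}

\begin{remark}\label{rem:pd}
It suffices to check the condition for $\Sigma\succ0$: a positive definite $M$ bounds $A$, so one can pass to the limit. Every model satisfies $R(p,1)$.
\end{remark}

The condition is closely related to matrix completion. The \emph{Gram dimension} $\gd(G)$ of \citet{LV} is the least $r$ such that every $\Sigma\succeq0$ satisfies $\Sigma\equiv AA^\top$ for some $A\in\R^{p\times r}$. This is the case $c=1$. Call $Z\succeq0$ \emph{uniquely completable} if $Z'\succeq0$ and $Z'\equiv Z$ force $Z'=Z$. Let $\uc(G)$ be the largest rank of such a matrix.

\begin{lemma}\label{lem:geom}
\begin{itemize}
\item[(a)] Every linear model of dimension $D$ satisfies $R(r_D,1)$.
\item[(b)] If $G$ has $k$ edges, then $N(G)\le\gd(G)\le r_k$.
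\item[(c)] If $H$ is a minor of $G$, then $\uc(H)\le\uc(G)\le N(G)$.
\end{itemize}
\end{lemma}
The proof is in Appendix~\ref{app:geom}. Part (a) is due to \citet{Barvinok} and \citet{Pataki}. Part (b) removes the $p$ diagonal entries from their count. It uses the scaling argument that appears in edge bounds for Colin de Verdi\`ere parameters \citep{Pendavingh,HHMS}. A complete graph on $r$ vertices has $\uc=r$. Hence, for $k\le p(p-1)/2$, the largest value of $N(G)$ over graphs with $k$ edges is exactly $r_k$.

\subsection{The Sample Threshold}

Estimators in the next theorem may be randomized, and need not take values in $\V$.

\begin{theorem}\label{thm:threshold}
Let $\V$ be a linear model and $n\ge1$.
\begin{itemize}
\item[(a)] If $n\ge N(\V)$, then the Stein loss of the MLE satisfies
\[
\lim_{t\to\infty}\ \sup_{\bar\Omega\in\V_{++}}\PP_{\bar\Omega}(W>t)=0 .
\]
\item[(b)] If $n<N(\V)$, then for every estimator $\tilde\Omega$ and every $\Lambda\ge1$,
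\[
\inf_{\bar\Omega\in\V_{++}}\PP_{\bar\Omega}(\tilde\Omega\approx_\Lambda\bar\Omega)=0 .
\]
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:threshold}. There is no intermediate regime. If any procedure comes within some fixed factor of the truth with some fixed positive probability, then the MLE comes within a fixed factor with probability $0.99$, from the same number of samples. In particular, regularization cannot lower the threshold.

\subsection{Estimation Accuracy}

We next bound the loss above the threshold.

\begin{theorem}\label{thm:rate}
Let $n>r$ and $\bar\Omega\in\V_{++}$.
\begin{itemize}
\item[(a)] If $\V$ satisfies $R(r,c)$, then $\log\E\exp\big((n-r)W/8\big)\le CD\log(2cp)$.
\item[(b)] If $\V=\V_G$, where $G$ has $k$ edges and $\gd(G)\le r$, then
\[
\log\E\exp\big((n-r)W/8\big)\le C\big(p+k\log(k+1)\big).
\]
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:rate}. For a fixed model, $nW$ converges in law to $\chi^2_D$ by Wilks' theorem. Part (b) gives this scaling, up to a logarithm, for all $n\ge2\gd(G)$ and uniformly in $\bar\Omega$.

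Our main result on problem~\eqref{prob} is the following. We denote any of its solutions by $\hat\Omega_k$.

\begin{theorem}\label{thm:sparse}
Let $p\ge2$, $k\ge1$ and $u\ge0$.
\begin{itemize}
\item[(a)] Suppose that $\bar\Omega\succ0$ has $\bar k$ edges. Put $s=k+\bar k$ and let $n>r_s$. With probability at least $1-e^{-u}$, problem~\eqref{prob} has a solution, and every $\Omega\succ0$ with at most $k$ edges satisfies
\begin{equation}\label{eq:uniform}
4B(\Omega,\bar\Omega)\le L(\Omega)-L(\bar\Omega)+C\,\frac{p+s\log p+u}{n-r_s}.
\end{equation}
\item[(b)] For an arbitrary $\bar\Omega\succ0$, the same statement holds with $s=k+p+1$. In this case,
\[
\E B(\hat\Omega_k,\bar\Omega)\le\frac12\inf_{\|\Omega^-\|_0\le2k}\mathrm{KL}\big(\mathcal N(0,\bar\Omega^{-1})\,\|\,\mathcal N(0,\Omega^{-1})\big)+C\,\frac{(p+k)\log p}{n-r_s}.
\]
\item[(c)] Let $\mathcal G$ be any class of graphs on the $p$ variables, and let $n\ge1+\max_{G\in\mathcal G}N(G)$. There is an estimator $\tilde\Omega$ for which $B(\tilde\Omega,\bar\Omega)$ is bounded in probability, uniformly over all positive definite $\bar\Omega\in\bigcup_{G\in\mathcal G}\V_G$.
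\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:sparse}. If $k\ge\bar k$, then $L(\hat\Omega_k)\le L(\bar\Omega)$. Part (a) then gives
\[
B(\hat\Omega_k,\bar\Omega)\le C\,\frac{p+k\log p+u}n\qquad\text{whenever }n\ge2r_{2k}\approx4\sqrt k .
\]
No assumption is made on eigenvalues, degrees or edge strengths.

By Theorem~\ref{thm:threshold}(b) and part (c), the number of samples needed for an unknown graph with $k$ edges is $r_k$ or $r_k+1$. With $\bar k\le k$, the requirement $n>r_s$ in part (a) is asymptotically within a factor $\sqrt2$ of this number. The requirement in part (b) is asymptotically sharp when $k/p\to\infty$.

\section{Applications}\label{sect:app}

\subsection{Covariance Selection on a Given Graph}

\citet{LV} prove that $\gd(G)$ is at most the treewidth plus one. They also show that $\uc(G)$ is at least the Colin de Verdi\`ere type parameter $\nu^=(G)$ of \citet{vdH}; see the proof of their Theorem~8. Lemma~\ref{lem:geom} therefore gives
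\[
\nu^=(G)\le N(G)\le\gd(G).
\]
We know of no graph on which the two ends differ.

\begin{proposition}\label{prop:graphs}
\begin{itemize}
\item[(a)] $N(G)$ is the clique number if $G$ is chordal. It is $a+1$ if $G$ is complete bipartite with sides of sizes $a\le b$. It equals $\gd(G)$ whenever $\gd(G)\le5$.
\item[(b)] For the $m\times m$ grid, $\lfloor m/2\rfloor\le N(G)\le m+1$.
\end{itemize}
\end{proposition}
The proof is in Appendix~\ref{app:graphs}. On a grid with $p$ sites, the MLE exists from four samples. Yet no estimator has uniformly bounded error from fewer than $\lfloor\sqrt p/2\rfloor$ samples. From $2\sqrt p+2$ samples on, the Stein risk of the MLE per site is $O(\log p/n)$.

\subsection{Hard Thresholding for Precision Matrices}

\subsubsection{Bounding the Estimation Error}

Inequality~\eqref{eq:uniform} holds for all feasible points at once. It thus applies to every positive definite iterate of GraHTP, or of any other method that keeps at most $k$ edges. It converts optimization error into estimation error with the constant $1/4$. The next result passes to the Frobenius norm and shows that the rate cannot be improved.

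\begin{proposition}\label{prop:frob}
\begin{itemize}
\item[(a)] Let $0\prec\bar\Omega\preceq\beta I$ and $\Omega\succ0$. Obtain $\Omega^\beta$ from $\Omega$ by lowering to $\beta$ all eigenvalues above $\beta$. Then $\|\Omega^\beta-\bar\Omega\|_F^2\le72\beta^2B(\Omega,\bar\Omega)$.
\item[(b)] Let $p\ge C$, $1\le k\le p^{3/2}$ and $n\ge(1+k/p)^2\log p$. For every estimator $\tilde\Omega\succ0$ there is $\bar\Omega$, with at most $k$ edges and eigenvalues in $[1/2,3/2]$, such that $\E B(\tilde\Omega,\bar\Omega)\ge(p+k\log p)/(Cn)$.
\end{itemize}
\end{proposition}
The proof is in Appendix~\ref{app:frob}.

\subsubsection{The Computational Role of Eigenvalue Bounds}

For a graph of maximum degree three, Theorem~\ref{thm:sparse} shows that problem~\eqref{prob} with $k=\lceil3p/2\rceil$ reaches $B\le1$ from $O(p\log p)$ samples. Since all candidate neighborhoods can be enumerated in polynomial time, one might expect an efficient method to do the same. This is not so. Below, an algorithm may read polynomially many samples to polynomially many digits.

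\begin{theorem}\label{thm:hard}
Fix $c\ge1$. Suppose that a randomized algorithm runs in time polynomial in $p$ and has the following guarantee. For every $\bar\Omega$ with maximum degree three and eigenvalues in $[2^{-p},2^p]$, it returns, with probability at least $2/3$, a matrix $\Omega\succ0$ with at most $cp$ edges and $B(\Omega,\bar\Omega)\le1$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}
The proof is in Appendix~\ref{app:hard}. It starts from set cover, as do the hardness results for sparse linear systems \citep{Natarajan,ABSS}. \citet{LMW} prove a related conditional barrier for sparse least squares. In our setting the input consists of independent samples from a correctly specified model, and the degree must stay bounded. There is no conflict with \citet{MVL}, because the decisive edges in our construction have very small partial correlations.

\section{Conclusion}\label{sect:conc}

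The cardinality-constrained log-determinant program needs no eigenvalue constraint to be statistically accurate. The sample size it needs is governed by low-rank completion, and for a given graph the MLE attains the exact threshold. Efficient algorithms with sparse output, in contrast, need some assumption beyond sparsity.

Our results have limits. We have not shown that $N(G)=\gd(G)$ for every graph, and for $N(G)<n\le\gd(G)$ our rate involves an unquantified constant $c$. We have not decided whether the extra sample in Theorem~\ref{thm:sparse}(c) is ever needed. Our losses also do not give comparable bounds on the Kullback--Leibler divergence from the true law to the fitted one, unless they are $O(1)$.

\appendix

\section{Technical Proofs}

Replace $X$ by $\bar\Omega^{1/2}X$ and $\V$ by $\bar\Omega^{-1/2}\V\bar\Omega^{-1/2}$. This preserves $W$, Condition $R(r,c)$ and the relation $\approx_\Lambda$, and it carries estimators to estimators. In statements about a general linear model we may therefore assume $\bar\Omega=I\in\V$. We call this step whitening.

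\subsection{Proof of Lemma~\ref{lem:geom}}\label{app:geom}

\begin{proof}
\textbf{Part (a)}: Let $Y=UU^\top$, where $U$ has $\rho$ independent columns. Suppose that
\begin{equation}\label{eq:reduce}
\dim\{U^\top MU:M\in\V\}<\rho(\rho+1)/2 .
\end{equation}
Take a nonzero symmetric $Q$ orthogonal to this space, scaled so that an eigenvalue of largest modulus equals $-1$. Then $U(I+Q)U^\top\succeq0$ has smaller rank than $Y$ and the same inner products with $\V$. Starting from $\Sigma$ and repeating, we reach a rank $\rho$ with $\rho(\rho+1)/2\le D$.

\textbf{Part (b)}: By Remark~\ref{rem:pd}, let $\Sigma\succ0$. Maximize $2\cdot\mathbf 1^\top z$ over all $(z,Z)$ with
\[
\begin{pmatrix}1&z^\top\\ z&Z\end{pmatrix}\succeq0,\qquad Z\equiv\Sigma .
\]
The feasible set is compact and contains the strictly feasible point $(0,\Sigma)$. By semidefinite duality there are $\tau\in\R$ and $K\in\V_G$ such that every maximizer satisfies
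\[
\begin{pmatrix}\tau&-\mathbf 1^\top\\-\mathbf 1&K\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}\tau&-\mathbf 1^\top\\-\mathbf 1&K\end{pmatrix}\begin{pmatrix}1&z^\top\\ z&Z\end{pmatrix}=0 .
\]
The first relation gives $K_{ii}>0$ for all $i$. The second gives $Kz=\mathbf 1$ and $K(Z-zz^\top)=0$.

Choose a maximizer for which $Y=Z-zz^\top=UU^\top$ has least rank $\rho$. Then $KU=0$. For diagonal $\Delta$, the matrices $\Delta K+K\Delta$ lie in $\V_G$. They form a space of dimension $p$, because their diagonal entries are $2\Delta_{ii}K_{ii}$. The map $M\mapsto U^\top MU$ vanishes on this space, so its image has dimension at most $k$. If \eqref{eq:reduce} held, we could lower the rank of $Y$ while keeping $z$. Hence $\rho(\rho+1)/2\le k$. The matrix $A=[z,U]$ has $\rho+1\le r_k$ columns, and $AA^\top\equiv\Sigma$.

\textbf{Part (c)}: Take Gram vectors of a uniquely completable matrix for $H$. Assign the vector of each vertex of $H$ to all vertices of its branch set in $G$, and assign zero to the remaining vertices. In any completion, adjacent vertices of a branch set have distance zero. The vectors are thus constant on branch sets and define a completion for $H$. This proves $\uc(H)\le\uc(G)$.

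Now let $Z$ be uniquely completable for $G$, and take $A$ from $R(r,c)$ with $\Sigma=Z$. The projection of the positive semidefinite cone onto $\V_G$ is closed, since it retains the diagonal. It is therefore the dual cone of $(\V_G)_+$. So there are $Y,Y'\succeq0$ with $AA^\top\equiv Z+Y$ and $cZ\equiv AA^\top+Y'$. Unique completability of $cZ$ gives
\[
AA^\top+Y'=cZ=Z+Y+Y' .
\]
Thus $AA^\top\succeq Z$, and $r\ge\operatorname{rank}Z$.
\end{proof}

\subsection{Two Key Lemmas}

\begin{lemma}\label{lem:chance}
Let $\V$ satisfy $R(r,c)$ and let $n=r$. Put $\Lambda=4cp^2r$ and $\theta=\frac16(26cpD)^{-D/2}$. For every $\bar\Omega\in\V_{++}$, with probability at least $\theta$, the MLE exists and $\hat\Omega\approx_\Lambda\bar\Omega$.
\end{lemma}

\begin{proof}
Whiten, and take $A$ from $R(r,c)$ with $\Sigma=I$. Put $\sigma=(cp)^{-1/2}$, so that $\|\sigma A\|_F\le1$. Let $P$ be the orthogonal projection of $\R^{p\times r}$ onto $\{MA:M\in\V\}$. This space contains $A$ and has dimension $h\le D$. Consider the event
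\[
\|PX-\sigma A\|_F\le\sigma/4,\qquad\|X-PX\|_F^2\le2pr .
\]
The first condition describes a ball that contains a cube of side $\sigma/(2\sqrt h)$. On this ball the density of $PX$ is at least $(2\pi)^{-h/2}/3$. The second condition is independent of the first and has probability at least $1/2$. So the event has probability at least $\theta$.

Let $M\in\V_+$. Since $\|M\|\le\Tr M\le\ip M{AA^\top}$, we have
\[
\|MA\|_F^2\le\|M\|\ip M{AA^\top}\le\ip M{AA^\top}^2 .
\]
Expand $\|M^{1/2}(X-\sigma A)\|_F^2\ge0$ and use $P(MA)=MA$. On the event, this gives
\[
\ip M{XX^\top}\ge\sigma^2\ip M{AA^\top}+2\sigma\ip{MA}{PX-\sigma A}\ge\frac{\sigma^2}2\ip M{AA^\top}\ge\frac{\Tr M}{2cp}.
\]
Hence the MLE exists. By \eqref{eq:score}, $\ip{\hat\Omega}{XX^\top}=pr$, so $\Tr\hat\Omega\le2cp^2r$. Also $\Tr\hat\Omega^{-1}=\|X\|_F^2/r\le4p$.
\end{proof}

For $K\in\V_{++}$, let $v(K)$ be the Lebesgue volume of $\{E\in\V:\|E\|_K\le1\}$. Define the measure $d\mu=dK/v(K)$, which is a multiple of the Fisher volume. We use two standard facts:
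\begin{align}
K'\preceq aK\ &\Longrightarrow\ \|\cdot\|_K\le a\|\cdot\|_{K'}\ \text{ and }\ v(K')\le a^Dv(K),\label{eq:mono}\\
\|K'-K\|_K\le1/2\ &\Longrightarrow\ K/2\preceq K'\preceq3K/2.\label{eq:ball}
\end{align}
When $I\in\V$, put $\K=\{K\in\V:K\succeq I/4\}$.

\begin{lemma}\label{lem:volume}
Let $I\in\V$. Suppose that an estimator $\tilde\Omega$ based on $r$ samples satisfies $\PP_{\bar\Omega}(\tilde\Omega\approx_\Lambda\bar\Omega)\ge\theta>0$ for all $\bar\Omega\in\V_{++}$. Then, for $0<t\le1$,
\[
\int_\K\det(I+tK)^{-r/2}\,d\mu(K)\le\theta^{-1}\big(25\Lambda^4\sqrt p/t^2\big)^D .
\]
\end{lemma}

\begin{proof}
The density of the data under the precision matrix $I+tK$ is at most $\det(I+tK)^{r/2}$ times its density under $I$. Therefore
\begin{equation}\label{eq:change}
\theta\det(I+tK)^{-r/2}\le\PP_I(\tilde\Omega\approx_\Lambda I+tK).
\end{equation}
Fix a value of $\tilde\Omega$, and let $\mathcal S=\{K\in\K:\tilde\Omega\approx_\Lambda I+tK\}$. For $K,K'\in\mathcal S$ we have $tK'\preceq\Lambda^2(I+tK)\preceq5\Lambda^2K$. So $K'\approx_\Gamma K$ with $\Gamma=5\Lambda^2/t$. If $\mathcal S$ is nonempty, fix $K\in\mathcal S$. Every $K'\in\mathcal S$ then has $\|K'\|_K\le\Gamma\sqrt p$ and $v(K')\ge\Gamma^{-D}v(K)$. Hence $\mu(\mathcal S)\le(\Gamma^2\sqrt p)^D$. Integrate \eqref{eq:change} over $\K$ and apply Tonelli's theorem.
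\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\begin{proof}
Both parts follow once we show that the following are equivalent.
\begin{itemize}
\item[(i)] $R(n,c)$ holds for some $c$.
\item[(ii)] The hypothesis on $\tilde\Omega$ in Lemma~\ref{lem:volume} holds with $r=n$, for some $\tilde\Omega$, $\Lambda$ and $\theta$.
\item[(iii)] $W$ is bounded in probability, uniformly in $\bar\Omega$.
\end{itemize}
Lemma~\ref{lem:chance} gives (i)$\Rightarrow$(ii).

Assume (ii), and whiten. Put $Y=\int_\K\exp(-\ip K{XX^\top}/2)\,d\mu(K)$. By Lemma~\ref{lem:volume},
\[
\E Y=\int_\K\det(I+K)^{-n/2}\,d\mu(K)\le C_0,
\]
where $C_0$ depends only on $\Lambda,\theta,p,D$. Let
\[
\delta=\min\{\ip M{XX^\top}:M\in\V_+,\ \|M\|=1\},
\]
and let $M$ be a minimizer. Suppose that $\delta\le4^{-J}$ for an integer $J\ge1$. For $1\le j\le J$, put $K_j=I+(4^j-1)M$ and consider the ball $\{K\in\V:\|K-K_j\|_{K_j}\le1/2\}$. Since $\|K_j\|=4^j$, these balls are disjoint subsets of $\K$ by \eqref{eq:ball}. Each has $\mu$-measure at least $3^{-D}$ by \eqref{eq:mono}. On each of them, $\ip K{XX^\top}\le\frac32(\|X\|_F^2+1)$. Hence $Y\ge J3^{-D}\exp(-\|X\|_F^2-1)$. Markov's inequality gives, for every $b>0$,
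\[
\PP(\delta\le4^{-J})\le pn/b+C_03^De^{b+1}/J .
\]
Choosing first $b$ and then $J$ large, we see that $1/\delta$ is bounded in probability, uniformly in $\bar\Omega$. Now (iii) follows from
\[
W\le\Tr\Sigma_n+\sup_{x>0}(p\log x-\delta x/n)\le\|X\|_F^2/n+p\log(pn/\delta).
\]

Finally, assume (iii). Then there is $\Lambda$ such that, for every $\bar\Omega$, some data matrix $X$ gives $\hat\Omega\approx_\Lambda\bar\Omega$. Given $\Sigma\succ0$, let $\bar\Omega$ minimize $-\log\det\Omega+\ip\Sigma\Omega$ over $\V_{++}$, and take such an $X$. By \eqref{eq:score}, $\ip M\Sigma=\ip M{\bar\Omega^{-1}}$ and $\ip M{\Sigma_n}=\ip M{\hat\Omega^{-1}}$ for all $M\in\V$. So $A=\sqrt{\Lambda/n}\,X$ verifies $R(n,\Lambda^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\begin{proof}
\textbf{Part (a)}: Since $R(p,1)$ holds and $W\ge0$, we may assume $r\le p$. Whiten, and put $f(K)=L(I)-L(K)$ and $m=(n-r)/2\ge1/2$.

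The first step replaces the supremum of $f$ by an integral. By concavity, $f((I+K)/2)\ge f(K)/2$. So the supremum of $f$ over $\{K\in\V:K\succeq I/2\}$ is at least $W/2$. Fix such a $K$, and put $\varepsilon=(8m)^{-1/2}\le1/2$. The ball $\{K+E:E\in\V,\ \|E\|_K\le\varepsilon\}$ lies in $\K$. If $e_i$ are the eigenvalues of $K^{-1}E$, then
\[
f(K+E)+f(K-E)-2f(K)=\sum_i\log(1-e_i^2)\ge-2\varepsilon^2 .
\]
The Lebesgue average of $f$ over the ball is thus at least $f(K)-\varepsilon^2$. Jensen's inequality and \eqref{eq:mono} give $e^{mf(K)/2}\le e^{1/16}(2/\varepsilon)^D\int_\K e^{mf/2}\,d\mu$. Hence
\begin{equation}\label{eq:supint}
e^{(n-r)W/8}\le2(32m)^{D/2}\int_\K e^{mf(K)/2}\,d\mu(K).
\end{equation}

The second step bounds the mean of the integrand. If $\lambda_i$ are the eigenvalues of $K$, a Gaussian integral gives
\[
\E e^{mf(K)/2}=\exp\Big(-\frac12\sum_i\varphi(\lambda_i)\Big),\qquad
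\varphi(\lambda)=n\log\Big(1+\frac mn(\lambda-1)\Big)-m\log\lambda .
\]
With $t=1/(22p^3)$, we claim that
\begin{equation}\label{eq:phi}
\varphi(\lambda)\ge r\log(1+t\lambda)+mq(\lambda)^2-1/p\quad\text{for all }\lambda>0 .
\end{equation}
For fixed $m$ and $\lambda$, the function $\varphi$ is nondecreasing in $n$. Since $n\ge2m$,
\[
\varphi(\lambda)\ge2m\log\frac{1+\lambda}2-m\log\lambda=-m\log\big(1-q(\lambda)^2\big)\ge mq(\lambda)^2 .
\]
If $\lambda\le22p$, then $r\log(1+t\lambda)\le1/p$, and \eqref{eq:phi} follows. Suppose that $\lambda>22p$. Using $n=r+2m$ and $m\ge1/2$,
\[
n\log\frac nm=r\log\Big(2+\frac rm\Big)+m\log4+2m\log\Big(1+\frac r{2m}\Big)\le r\log(11p)+m\log4 .
\]
Therefore
\[
\varphi(\lambda)\ge(r+m)\log\lambda-n\log\frac nm\ge r\log\frac\lambda{11p}+m\log\frac\lambda4 .
\]
Here $\lambda/(11p)\ge1+t\lambda$ and $\log(\lambda/4)\ge1$, which proves \eqref{eq:phi}. We obtain
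\[
\E e^{mf(K)/2}\le2\det(I+tK)^{-r/2}\exp\Big(-\frac m2\sum_iq(\lambda_i)^2\Big).
\]

The last step integrates this bound. On the part of $\K$ where $K\preceq2I$, we have $\sum_iq(\lambda_i)^2\ge\|K-I\|_F^2/9$. Also $v(K)\ge4^{-D}v(I)\ge(2\sqrt D)^{-D}$. This part contributes at most
\[
2(2\sqrt D)^D(18\pi/m)^{D/2}.
\]
On the rest of $\K$ we have $\sum_iq(\lambda_i)^2\ge1/9$. By Lemmas~\ref{lem:chance} and~\ref{lem:volume} and $D\le p^2$, it contributes at most $e^{-m/18}(2cp)^{CD}$. Insert both bounds into the expectation of \eqref{eq:supint}, and use $m^{D/2}e^{-m/18}\le(9D)^{D/2}$.

\textbf{Part (b)}: The loss $W$ is a sum of independent terms, one for each isolated vertex and one for the rest of the graph. Apply part (a) to each term. An isolated vertex is a model of dimension one and contributes at most $C$. The rest has at most $2k$ vertices, has dimension at most $3k$, and satisfies $R(r,1)$.
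\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}\label{app:sparse}

\begin{proof}
\textbf{Parts (a) and (b)}: We compare $\Omega$ and $\bar\Omega$ with their midpoint, a device familiar for densities \citep{vdG}. The linear terms of $L$ cancel, and \eqref{eq:B} gives
\[
4B(\Omega,\bar\Omega)=L(\Omega)+L(\bar\Omega)-2L\Big(\frac{\Omega+\bar\Omega}2\Big)\le L(\Omega)-L(\bar\Omega)+2W_\V
\]
for every linear model $\V$ containing both matrices.

To each graph $G$ with at most $k$ edges we attach such a model. In part (a), we take $\V_{G\cup\bar G}$, where $\bar G$ is the graph of $\bar\Omega$. In part (b), we take $\V_G+\R\bar\Omega$, which has dimension at most $s$. In both cases $R(r_s,1)$ holds by Lemma~\ref{lem:geom}. There are at most $p^{2k}$ graphs $G$. Let $W^*$ be the largest of the corresponding $W_\V$. Summing the bounds of Theorem~\ref{thm:rate} gives
\[
\log\E\exp\big((n-r_s)W^*/8\big)\le C(p+s\log p).
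\]
Markov's inequality now yields \eqref{eq:uniform}. Since $W^*<\infty$ almost surely, $L$ attains its minimum on every $\V_G$, so \eqref{prob} has a solution.

Jensen's inequality gives $\E W^*\le C(p+s\log p)/(n-r_s)$. For a fixed feasible $\Omega$ we have $L(\hat\Omega_k)\le L(\Omega)$, and $\E[L(\Omega)-L(\bar\Omega)]$ is twice the Kullback--Leibler divergence. This proves the oracle inequality.

\textbf{Part (c)}: From the first $n-1$ samples, compute the MLE for each $G\in\mathcal G$ for which it exists. Let $\tilde\Omega$ be the candidate with the largest density at the last sample $x$.

Fix $\eta>0$. By Theorem~\ref{thm:threshold}(a) there are $\Lambda$ and $b$, independent of $\bar\Omega$, with the following property. With probability at least $1-\eta$, some candidate is $\approx_\Lambda\bar\Omega$ and $x^\top\bar\Omega x\le b$. That candidate, and hence $\tilde\Omega$, has likelihood ratio at least $\kappa=\Lambda^{-p/2}e^{-\Lambda b/2}$ against $\bar\Omega$ at $x$.

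Conditionally on the first $n-1$ samples, the square root of the likelihood ratio of a candidate $\Omega$ has mean $e^{-B(\Omega,\bar\Omega)}$. Therefore
\[
\PP\big(B(\tilde\Omega,\bar\Omega)>t\big)\le\eta+|\mathcal G|\kappa^{-1/2}e^{-t}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:graphs}}\label{app:graphs}

\begin{proof}
\textbf{Part (a)}: In the first two families, $G$ has a complete minor whose order is the treewidth plus one. For the last claim we use the main theorem and Lemma~4 of \citet{LV}. For $j\le4$, $\gd(G)\ge j$ forces a $K_j$ minor. Also, $\gd(G)\ge5$ forces a $K_5$ or $K_{2,2,2}$ minor, and both graphs have $\uc\ge5$. In each case Lemma~\ref{lem:geom} gives the result.

\textbf{Part (b)}: The grid has treewidth at most $m$, which gives the upper bound. For the lower bound we use the triangular grid, following \citet{CdV}. Let $r=\lfloor m/2\rfloor\ge1$. Let $H$ have the vertices $(a,b)$ with $a,b\ge0$ and $a+b\le r-1$. Its edges are those of the triangles $\{(a,b),(a+1,b),(a,b+1)\}$ with $a+b\le r-2$. The branch sets $\{(2a+b,b),(2a+b+1,b)\}$ show that $H$ is a minor of the grid.

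Let $w_{a,b}\in\R^r$ be the coefficient vector of the polynomial $x^a(1+x)^b$. The Gram matrix of these vectors has rank $r$. The relations $w_{a,b+1}=w_{a,b}+w_{a+1,b}$ are determined by the entries on the triangles, so they hold in every completion. Each completion therefore has entries $w_{a,b}^\top Qw_{a',b'}$ for some symmetric $Q$.

The matrices $w_{a,b}w_{a,b}^\top$ correspond to the polynomials $(xy)^a((1+x)(1+y))^b$. These are linearly independent, and there are $r(r+1)/2$ of them. So the diagonal entries force $Q=I$, and $\uc(H)\ge r$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:frob}}\label{app:frob}

\begin{proof}
\textbf{Part (a)}: Work in an eigenbasis of $\Omega$, with eigenvalues $\omega_i$. By \eqref{eq:B} and \eqref{eq:mono},
\[
4B(\Omega,\bar\Omega)\ge\|\Omega-\bar\Omega\|_{\Omega+\bar\Omega}^2\ge\|\Omega-\bar\Omega\|_{\Omega+\beta I}^2=\sum_{i,j}\frac{(\Omega-\bar\Omega)_{ij}^2}{(\omega_i+\beta)(\omega_j+\beta)} .
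\]
An index with $\omega_i>2\beta$ contributes a diagonal term of at least $1/9$. Its row and column contribute at most $2\beta^2$ to $\|\Omega^\beta-\bar\Omega\|_F^2$, because $\|\Omega^\beta-\bar\Omega\|\le\beta$. For all remaining entries, $|(\Omega^\beta-\bar\Omega)_{ij}|\le|(\Omega-\bar\Omega)_{ij}|$ and the denominator is at most $9\beta^2$. So $\|\Omega^\beta-\bar\Omega\|_F^2$ is at most $18\beta^2$ times the sum.

\textbf{Part (b)}: By part (a), it suffices to bound the squared Frobenius risk. This is a standard use of Fano's inequality \citep{Tsybakov}. Put $h=\lfloor p/2\rfloor$, $a=\min(k,\lfloor h/2\rfloor)$ and $d=\lfloor k/a\rfloor$. Then $k/2\le ad\le k$ and $d\le5(1+k/p)$.

Let $F\in\{0,1\}^{a\times h}$ be the union of $d$ independent uniformly random injections of the rows into the columns. Its row and column sums are at most $d$, so $\|F\|\le d$. Fix a possible value $F_0$, and reveal the $ad$ random choices in turn. Each falls on a position of $F_0$, or on one already chosen, with conditional probability at most $4d/h$. Hence
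\[
\PP\big(\|F-F_0\|_F^2\le ad/2\big)\le(16d/h)^{ad/2}.
\]
A maximal separated set thus contains at least $\exp(k\log p/C)$ matrices with pairwise squared distances at least $k/4$.

Place $F$ in an off-diagonal block, and put $\Omega_F=I+\epsilon\sqrt{\log p/n}\,(F+F^\top)$ for a small absolute constant $\epsilon$. The eigenvalues lie in $[1/2,3/2]$. The Kullback--Leibler divergences between the laws of the data are at most $C\epsilon^2k\log p$. Fano's inequality gives a risk of at least $k\log p/(Cn)$. The matrices $I+\epsilon n^{-1/2}\operatorname{diag}(\pm1)$, with a Varshamov--Gilbert set of signs, give $p/(Cn)$ in the same way.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\paragraph{The source problem.}
For every $\gamma\ge1$ there is a constant $q\ge2$ for which the following problem is NP-hard. We are given sets $S_{g,i}\subseteq U$, for $g\in[\ell]$ and $i\in\Z_q$. Each has at least two elements, and their union is $U$. We must distinguish two cases.
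\begin{itemize}
\item \textsc{Yes}: there are labels $i(g)$ such that the sets $S_{g,i(g)}$ partition $U$.
\item \textsc{No}: every cover of $U$ uses more than $\gamma\ell$ of the sets.
\end{itemize}
This is the reduction of \citet{LY}, which we recall. For every $\eta>0$, it is NP-hard to distinguish value $1$ from value at most $\eta$ in biregular projection games over a constant alphabet $\Z_q$ \citep{ALMSS,Raz}. By replicating vertices, we may assume that both sides have $\ell/2$ vertices.

Let $U$ consist of the pairs $(f,z)$, where $f$ is an edge with projection $\pi_f$ and $z\in\{0,1\}^{\Z_q}$. The set $S_{g,i}$ contains $(f,z)$ if $g$ is the left end of $f$ and $z_{\pi_f(i)}=0$, or if $g$ is the right end and $z_i=1$. A satisfying labeling gives a partition. Any cover contains a consistent pair of labels for every edge. If it has at most $\gamma\ell$ sets, then at least $3/4$ of the edges have at most $8\gamma$ chosen labels at each end. Picking one chosen label per vertex at random shows that the value is at least $3/(256\gamma^2)$. It remains to take $\eta$ below this number. We use $\gamma=20c$.

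\paragraph{Linear forms.}
Introduce free variables $y_{s,e}$ for $s\in\Z_q$ and $e\in U$. Define
\[
a_{s,g,i}=\sum_{e\in S_{g,i}}y_{s,e},\qquad v_{g,b,T}=\sum_{s\in T}a_{s,g,s+b}\quad(b\in\Z_q,\ T\subseteq\Z_q).
\]
Compute the nonzero forms by adding one summand at a time, and let $M$ be the total number of additions. Every form that occurs has the following property.
\begin{itemize}
\item[$(*)$] For each $s$, the elements $e$ for which $y_{s,e}$ appears in the form lie in a single set $S_{g,i}$.
\end{itemize}
Put $m=2^{q-1}M$, and introduce further free variables $x_{s,j}$ for $s\in\Z_q$ and $j\in[m]$. Write $w=(x,y)$.

\paragraph{The graph.}
Represent each variable and each computed form by a path of coordinates. The path of $x_{s,j}$ has $2\ell$ \emph{spare} coordinates. The path of each nonzero $v_{g,b,T}$ has $M$ spare coordinates. Each path also has one coordinate for every addition in which its form takes part. For each addition, create a triangle of three new coordinates, and join these to the three corresponding path coordinates. All degrees are at most three, and spare coordinates have degree at most two. The number of coordinates is
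\[
p_0\le2\ell qm+\ell q2^qM+6M\le10\ell qm .
\]
Each path edge and each joining edge has a residual, the difference of its two ends. Each triangle has the residual $\xi_1+\xi_2-\xi_3$ of its addition. Let $\xi^\top K\xi$ be the sum of the squared residuals. The kernel of $K$ consists of the vectors $Fw$, where $F$ evaluates the form of each coordinate.

Designate one coordinate on the path of each free variable. Any $\xi$ can be written as $Fw+\zeta$, with $\zeta$ zero on the designated coordinates. Each form is computed by a tree with distinct leaves. So each entry of $\zeta$ is a signed sum of at most $p_0$ distinct residuals, and
\begin{equation}\label{eq:resid}
\|\zeta\|^2\le p_0^2\,\xi^\top K\xi .
\end{equation}

\paragraph{Two close models.}
Put $\beta=2m|U|$, and define $Q$ by
\[
w^\top Qw=\beta\|w\|^2+2\sum_{s,j}x_{s,j}\sum_{e\in U}y_{s,e}.
\]
Then $I\preceq Q\preceq2\beta I$. Let $E_0$ place $Q$ on the designated coordinates, so that $F^\top E_0F=Q$. This matrix can be computed from the instance.

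In the \textsc{Yes} case there is another representation of $Q$. For any $s$ and any $T\not\ni s$,
\[
\sum_{e\in U}y_{s,e}=\sum_{g=1}^\ell\big(v_{g,\,i(g)-s,\,T\cup\{s\}}-v_{g,\,i(g)-s,\,T}\big).
\]
For each $s$, identify $j\in[m]$ with a pair $(T,h)$, where $T\subseteq\Z_q\setminus\{s\}$ and $h\in[M]$. For each nonzero form on the right, join its $h$th spare coordinate to a new spare coordinate of $x_{s,j}$. Give the edge the weight $\pm1$ according to the sign. For fixed $(g,b)$, exactly one $s$ satisfies $b=i(g)-s$. So no spare coordinate is used twice. Add $\beta$ on the diagonal at the designated coordinates, and call the result $E_1$. Then $F^\top E_1F=Q$, and $\tau K+E_1$ has maximum degree three for every $\tau$.

For $\tau\ge1$, \eqref{eq:resid} and $F^\top(E_1-E_0)F=0$ give
\begin{gather*}
\xi^\top(\tau K+E_0)\xi\ge\tau\|\zeta\|^2/p_0^2+\|w\|^2,\\
|\xi^\top(E_1-E_0)\xi|\le p_0^C\big(\|\zeta\|\|w\|+\|\zeta\|^2\big)\le p_0^C\tau^{-1/2}\,\xi^\top(\tau K+E_0)\xi .
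\end{gather*}
Let $t=\lceil C_1\beta^2\rceil$ for a large absolute constant $C_1$. Put $p=tp_0$ and $\tau=2^{\lfloor p/2\rfloor}$. For $i=0,1$, let $\Omega_i$ be block diagonal with $t$ blocks equal to $\tau K+E_i$. For large instances, $\Omega_1$ has eigenvalues in $[2^{-p},2^p]$, and $\Omega_1\approx_{1+2^{-p/8}}\Omega_0$. By Pinsker's inequality, polynomially many samples from the two models have total variation distance $o(1)$.

\paragraph{The decision.}
Run the algorithm on samples from $\mathcal N(0,\Omega_0^{-1})$. The digits it reads can be simulated in polynomial time with total variation error $o(1)$. Let $\Omega^{(1)},\dots,\Omega^{(t)}$ be the diagonal blocks of its output $\Omega$. Call block $l$ \emph{good} if all entries of $F^\top\Omega^{(l)}F$ in the positions $(x_{s,j},y_{s,e})$ are nonzero. Accept if $\Omega$ has at most $cp$ edges and at least half of the blocks are good.

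In the \textsc{Yes} case, $B(\Omega,\Omega_1)\le1$ and the edge bound hold with probability at least $2/3-o(1)$. Then $\|\Omega-\Omega_1\|_{\Omega_1}\le C$ by \eqref{eq:B}. Restricting both quadratic forms to a subspace does not increase this norm. Since $Q\preceq2\beta I$,
\[
\sum_{l=1}^t\|F^\top\Omega^{(l)}F-Q\|_F^2\le C\beta^2 .
\]
A block that is not good contributes at least one to the sum. For $C_1$ large, we therefore accept.

In the \textsc{No} case, consider a good block and a pair $(s,j)$. Every $y_{s,e}$ must appear in the form of some neighbor, in $\Omega$, of the path of $x_{s,j}$. By $(*)$, these neighbors yield a cover of $U$, so there are more than $\gamma\ell$ of them. The corresponding edges are distinct for distinct $(s,j)$. If half of the blocks are good, then $\Omega$ has more than
\[
\frac t2\,\gamma\ell qm\ge\frac{\gamma p}{20}=cp
\]
edges. Hence we never accept. An NP-hard problem is thus decided in randomized polynomial time with one-sided error, and $\mathrm{NP}=\mathrm{RP}$.\qed

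\end{document}
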